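\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\soft}{\texttt{SoftCrossing}}
\newcommand{\ssprt}{\texttt{Soft-SPRT}}

\title{\ssprt: $(\eps,\delta)$-Differentially Private Sequential Tests\\ that Are Optimal up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observations an $(\eps,\delta)$-differentially private sequential test needs to decide between two simple hypotheses. The DP-SPRT of Michel, Basu and Kaufmann is optimal up to a multiplicative constant for $\delta=0$, small errors and close Bernoulli hypotheses. Later work found the leading constant for $\delta=0$. We propose \ssprt{} and prove matching lower bounds. For error probabilities with comparable logarithms, these determine the optimal expected sample size up to an \emph{additive} constant, under both hypotheses at once. On finite sample spaces the result is uniform over $\delta\in[0,1/2]$. For arbitrary mutually absolutely continuous distributions it holds when $\delta$ is at most a power of the error probability. It reveals a critical power at which the leading constant starts to depend on $\delta$ and a $\log\log$ term disappears. A second variant of the test is optimal up to a universal factor for every pair of distributions and every $\eps$. For bounded $\eps$, this factor tends to one, uniformly over all pairs, as the errors and $\delta/\eps$ vanish. Both variants rest on a stopping mechanism that needs no query noise.
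\end{abstract}

\section{Introduction}

A sequential test reads observations until it has enough evidence to decide. For two simple hypotheses, the Sequential Probability Ratio Test (SPRT) of \citet{wald45} has the smallest expected sample size under each hypothesis among all tests with its error probabilities \citep{ww48}. With sensitive data, however, the moment of stopping is itself a disclosure. A trial that ends just after a patient is treated says a great deal about that patient's outcome.

Differential privacy (DP) \citep{dwork06} limits this disclosure when it is imposed on the stopping time and the decision together. We ask exactly how many observations this costs, as a function of the error probabilities $\alpha,\beta$ and of both privacy parameters $\eps,\delta$.

\textbf{Related Work.} \citet{zhang22} privatized the SPRT under R\'enyi DP. \citet{michel25} introduced DP-SPRT, which can be calibrated to given errors under pure DP ($\delta=0$). For Bernoulli distributions with natural parameters $\theta_0<\theta_1$, their bounds place the limiting ratio of the optimal sample size under $\mathcal H_1$ to $\log(1/\alpha)$ between
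\begin{equation}\label{eq:old}
\frac1{\min(\KL,\eps\TV)}\qquad\text{and}\qquad\frac{48}{\KL}\max\Big(1,\frac{\theta_1-\theta_0}{\eps}\Big).
\end{equation}

The closest later work is \citet{jacobsen26}. For general $P,Q$, they show that the best growth rate of $\eps$-DP e-values is $D_\eps=\min_M\{\eps\TV(Q,M)+\KL(M,P)\}$. They prove the corresponding lower bound for sequential tests, and they give an e-process that matches the rate up to a tunable multiplicative factor. They leave approximate DP open. For Bernoulli distributions, $D_\eps$ also governs private bandits \citep{azize25,jourdan25}.

Clipped likelihood ratios go back to \citet{huber65}. \citet{canonne19} used them, together with a coupling through an intermediate distribution, to characterize fixed-sample private testing up to constants. We use both ideas.

\textbf{Contributions.} Let $L=\log(1/\alpha)$ and $K=\eps^{-1}\log(1+(e^\eps-1)/(2\delta))$.
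(1) Our main result, Theorem~\ref{thm:main}(i), identifies the optimal expected sample size under $\mathcal H_1$ as
\[
\frac{L+(\lambda-\eps)K-\log\big(\lambda-\eps+L^{-1/2}\big)}{D_\lambda}+O(1),
\qquad\lambda\in\operatorname*{arg\,min}_{\lambda'\ge\eps}\frac{L+(\lambda'-\eps)K}{D_{\lambda'}},
\]
under Assumption~\ref{ass} below. A single test attains this value and its counterpart under $\mathcal H_0$.
(2) With no assumption on the distributions, we determine both sample sizes up to a factor $1+O((1+m)^{-1/2})$. The implied constant is universal, and $m$ depends only on $(\alpha,\beta,\eps,\delta)$.
(3) We introduce \soft{}, a mechanism that releases a threshold-crossing time of a running sum using only the noise needed for one query.
(4) We locate a phase transition in $\delta$ that affects both the first-order and the second-order term.

\section{Preliminaries: Sequential Tests, Privacy, and Clipped Likelihood Ratios}

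\textbf{Sequential tests.} Under $\mathcal H_i$, the observations $X_1,X_2,\dots$ are i.i.d.\ with law $\nu_i$, where $\nu_0\ne\nu_1$. A test is a randomized stopping time $\tau\ge1$ with a decision $\hat d\in\{0,1\}$ taken at time $\tau$. Its output is $(\tau,\hat d)$, or $\infty$ if it never stops. Throughout, $\alpha,\beta\in(0,1/4]$, $\eps>0$ and $\delta\in[0,1/2]$. We put $L_1=\log(1/\alpha)$ and $L_0=\log(1/\beta)$.

\begin{definition}[Correct and Private Tests]
A test is $(\alpha,\beta)$-correct if $\bP_{\nu_{1-i}}(\hat d=i)\le e^{-L_i}$ for $i=0,1$. A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(x)\in E]\le e^\eps\Pr[\mathcal M(x')\in E]+\delta$ for every set $E$ of outputs and all neighboring streams $x,x'$, that is, streams differing in at most one entry.\footnote{\citet{michel25} write this inequality for single outputs. We use the usual version for sets. The two agree when $\delta=0$.} We write $T_i^*$ for the infimum of $\bE_{\nu_i}[\tau]$ over all $(\alpha,\beta)$-correct $(\eps,\delta)$-DP tests.
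\end{definition}

Set
\[
K=\frac1\eps\log\Big(1+\frac{e^\eps-1}{2\delta}\Big)\in[1,\infty],\qquad
\bar\delta=\frac{\delta}{e^\eps-1}=\frac1{2(e^{\eps K}-1)},
\]
with the convention $0\cdot\infty=0$. Let $\varphi(x)$ be the probability of a fixed set of outputs. Privacy says that $\varphi+\bar\delta$ changes by a factor of at most $e^\eps$ between neighbors. Hence, if $x$ and $x'$ differ in at most $j$ entries,
\begin{equation}\label{eq:group}
\varphi(x')\ge e^{-\eps j}\big(\varphi(x)+\bar\delta\big)-\bar\delta .
\end{equation}

\textbf{Clipped likelihood ratios.} Working on \emph{side $i$} means setting $Q=\nu_i$, $P=\nu_{1-i}$ and $L=L_i$. We drop the index $i$ when the side is fixed. For $\lambda>0$ let
\[
D_\lambda=\inf_M\{\lambda\TV(Q,M)+\KL(M,P)\},
\]
where $M$ ranges over probability measures. Part (i) of the next lemma is due to \citet[Theorems 2.2 and 2.3]{jacobsen26}. Appendix~\ref{app:primer} proves all three parts.

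\begin{lemma}\label{lem:clip}
There is $u\in[0,\lambda]$ such that the function $f$ obtained by clipping $\log(dQ/dP)\in[-\infty,\infty]$ to $[u-\lambda,u]$ satisfies $\bE_Pe^f=1$. Let $M=e^fP$ and $\rho_\lambda=\TV(Q,M)$. Then:

(i) $D_\lambda=\bE_Qf=\lambda\rho_\lambda+\KL(M,P)\in(0,\lambda]$.

(ii) $\bE_Mf^2\le(2+\lambda)\KL(M,P)$ and $\bE_Qf^2\le(2+\lambda)D_\lambda$.

(iii) $\lambda\mapsto D_\lambda$ is concave and continuously differentiable, with derivative $\rho_\lambda$.
\end{lemma}

Our statistic is $S_t=\sum_{s\le t}f(X_s)$. It has sensitivity at most $\lambda$, and $e^{S_t}$ is a mean-one martingale under $P$. The first-order benchmark on side $i$ is
\[
N_i=\inf_{\lambda>0}\frac{B(\lambda)}{D_\lambda},\qquad B(\lambda)=\max\{\lambda,\ L+(\lambda-\eps)_+K\}.
\]
If $L\ge\eps$, then $K\ge1$ and the monotonicity of $D_\lambda$ give
\begin{equation}\label{eq:N}
N_i=\inf_{\lambda\ge\eps}\frac{L+(\lambda-\eps)K}{D_\lambda}.
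\end{equation}
A wider clipping range raises the drift $D_\lambda$, and each unit of width beyond $\eps$ raises the threshold by $K$.

Let $\Lambda\in(0,\infty]$ be the essential supremum of $\log(d\nu_1/d\nu_0)$ minus its essential infimum. Our additive results use the following assumption.

\begin{assumption}\label{ass}
The laws $\nu_0,\nu_1$ are mutually absolutely continuous and $\eps<\Lambda$. For some $\Gamma\ge1$, we have $L_0/L_1\in[1/\Gamma,\Gamma]$, and either \emph{(a)} the sample space is finite, or \emph{(b)} $\delta\le\alpha^{1/\Gamma}$.
\end{assumption}

The simpler case $\eps>\Lambda$ is treated in Section~\ref{sec:phase}. Under Assumption~\ref{ass} and for small $\alpha$, the infimum in \eqref{eq:N} is attained (Lemma~\ref{lem:facts}). On each side we then fix any minimizer $\lambda$ and put
\begin{equation}\label{eq:b}
\omega=\lambda-\eps+L^{-1/2},\qquad b=L+(\lambda-\eps)K+\log(1/\omega),\qquad N_i^\sharp=b/D_\lambda .
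\end{equation}

\section{\soft{} Mechanism}

Let $I$ be a finite set of times, and for $t\in I$ let $R_t$ be a real function of the first $t$ observations. We call these \emph{step queries} if, for all neighbors $x,x'$, there are an index $n$ and a number $v\in[-1,1]$ such that $R_t(x')-R_t(x)=v\mathbf 1\{t\ge n\}$ for all $t\in I$. The queries $S_t/\lambda$ are an example.

\begin{definition}[\soft]
Given weights $w_t>0$ and a threshold $h$, draw one variable $Z$ with density proportional to $e^{-\eps|z|}$ on $[-K,K]$. Halt at the first $t\in I$ for which
\[
U_t:=\frac1\eps\log\sum_{s\in I,\,s\le t}w_se^{\eps R_s}\ \ge\ h+Z,
\]
and output $t$. If there is no such time, output $\bot$.
\end{definition}

The noise is the truncated Laplace noise of \citet{geng20}. The statistic is of Shiryaev--Roberts type. Such sums of exponentials also appear in the output law of AboveThreshold with Gumbel noise \citep[Lemma 3.3]{durfee23}, where the privacy budget is divided between threshold noise and query noise. For step queries, no division is needed.

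\begin{theorem}\label{thm:mech}
(i) For step queries, \soft{} is $(\eps,\delta)$-DP.

(ii) Suppose that $R_t\le S_t/\lambda$ for all $t\in I$, and that $\lambda\ge\eps$ or $|I|=1$. Then under $P$ the mechanism halts with probability at most $\big(\sum_tw_t\big)^{\lambda/\eps}e^{-\lambda h+(\lambda-\eps)_+K}$.
\end{theorem}

The proof, in Appendix~\ref{app:mech}, replaces the usual shift of the threshold noise by a nonlinear change of variables.

\section{The \ssprt{} Tests}

\subsection{General Definition}

We use one-sided tests, one to certify each hypothesis. Running both on the same data and composing them would double $\eps$. The two variants avoid this in different ways.

\textbf{The guarded variant} is defined under Assumption~\ref{ass} and works in rounds. Let $\ell=\lfloor\min(N_0,N_1)/2\rfloor$ and $\mathcal A=\{d\nu_1/d\nu_0>1\}$. On each side, use \eqref{eq:b}, write $D=D_\lambda$, and set
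\[
t_-=\lfloor N-L^{2/3}\rfloor,\qquad t_+=\lceil N+L^{2/3}\rceil,\qquad
G=\big|\#\{s\le\ell:X_s\in\mathcal A\}-\ell Q(\mathcal A)\big| .
\]
Consider \soft{} with privacy parameters $(\eps,\delta/2)$, times $t_-\le t\le t_+$, and
\[
R_t=\min\Big\{\frac{S_{t_-}}\lambda,\ \frac{t_-D}\lambda+L^{2/3}-G\Big\}+\frac{S_t-S_{t_-}}\lambda,\qquad
w_t=e^{-|t-N|/\sqrt L},\qquad h=\frac{b+C_1}\lambda ,
\]
where $C_1$ is a large constant. Let $p_t^i(x)$ be the probability that the mechanism of side $i$ outputs $t$ on the stream $x$. This is an explicit function of $x_1,\dots,x_t$.

With $\eta=1/L_1$, a round stops at time $t$ with decision $i$ with probability $(1-\eta)p^i_t(x)$. To run it online, allot consecutive subintervals of $[0,1]$ of these lengths as time passes, and stop when one contains a uniform variable drawn in advance. If the round has not stopped by the larger of the two times $t_+$, a new round starts on fresh data. The guard $G$ ensures that on \emph{every} stream one of the two sides is almost inactive. This makes the round well defined and private.

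\textbf{The interleaved variant} needs no assumption. It gives disjoint observations to the two one-sided tests, and a short private pilot decides which of them receives almost all the data. The use of a pilot follows \citet{kiefer63}. The parameters are given in Appendix~\ref{app:inter}.

\subsection{Privacy, Correctness, and Sample Complexity}

\begin{theorem}[Guarded \ssprt]\label{thm:guard}
There are $\alpha_0,C_1,C>0$, depending only on $(\nu_0,\nu_1,\eps,\Gamma)$, such that under Assumption~\ref{ass} and for $\alpha\le\alpha_0$, the guarded variant is $(\eps,\delta)$-DP and $(\alpha,\beta)$-correct, and satisfies $\bE_{\nu_i}[\tau]\le N_i^\sharp+C$ for $i=0,1$.
\end{theorem}

For the second variant, let
\[
m=\frac{\min(L_0,L_1,\eps K)}{1+\eps}.
\]

\begin{theorem}[Interleaved \ssprt]\label{thm:inter}
There is a universal constant $C$ such that, for all $\nu_0\ne\nu_1$ and all $(\alpha,\beta,\eps,\delta)$, the interleaved variant is $(\eps,\delta)$-DP and $(\alpha,\beta)$-correct, and satisfies $\bE_{\nu_i}[\tau]\le(1+C/\sqrt{1+m})N_i$ for $i=0,1$.
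\end{theorem}

The proofs are in Appendices~\ref{app:guard} and~\ref{app:inter}.

\section{On the Optimality of \ssprt}

\subsection{Comparison with a Lower Bound}

Appendix~\ref{app:lower} proves lower bounds that match both theorems. Together they give our main result.

\begin{theorem}[Sample Complexity of Private Sequential Tests]\label{thm:main}
(i) There are $\alpha_0,C>0$, depending only on $(\nu_0,\nu_1,\eps,\Gamma)$, such that under Assumption~\ref{ass} and for $\alpha\le\alpha_0$,
\[
|T_i^*-N_i^\sharp|\le C,\qquad i=0,1.
\]
(ii) There is a universal constant $C$ such that, for all $\nu_0\ne\nu_1$ and all $(\alpha,\beta,\eps,\delta)$,
\[
\Big(1+\frac C{\sqrt{1+m}}\Big)^{-1}N_i\le T_i^*\le\Big(1+\frac C{\sqrt{1+m}}\Big)N_i,\qquad i=0,1 .
\]
In each part, one test attains the upper bounds for both values of $i$.
\end{theorem}

The idea behind the lower bound in (i) is as follows. If a test stops on some sample, it must also stop, with about $e^{-\eps j}$ times the probability, after $j\le K$ observations are moved from the top of the clipping range to the bottom. Each move multiplies $e^{-S_t}$ by $e^\lambda$, which produces the term $(\lambda-\eps)K$. About $1/\omega$ values of $j$ contribute comparable amounts to the error, on disjoint sets of samples. This produces the term $\log(1/\omega)$.

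\subsection{A Phase Transition in $\delta$}\label{sec:phase}

On side $1$, define
\[
\Psi(r)=\inf_{\lambda\ge\eps}\frac{1+r(\lambda/\eps-1)}{D_\lambda},\qquad r^*=\frac{\eps\rho_\eps}{D_\eps}\le1 .
\]

\begin{corollary}\label{cor:phase}
Fix mutually absolutely continuous $\nu_0,\nu_1$ and $\eps<\Lambda$. Let $L=\log(1/\alpha)\to\infty$ with $\log(1/\beta)\asymp L$.

(i) If $\delta=0$, or $\delta=\alpha^r$ with fixed $r>r^*$, then $T_1^*=(L+\frac12\log L)/D_\eps+O(1)$.

(ii) If $\delta=\alpha^r$ with fixed $r\in(0,r^*)$, then $T_1^*=\Psi(r)L+O(1)$, and $\Psi(r)<1/D_\eps$.

(iii) If $\delta>0$ is fixed and the sample space is finite, then $T_1^*=L/\KL(\nu_1,\nu_0)+O(1)$.
\end{corollary}

The proof is in Appendix~\ref{app:primer}. For illustration, take the Bernoulli means $0.3$ and $0.7$ used by \citet{michel25}, with $\eps=1$. The bounds \eqref{eq:old} are about $2.95$ and $240$. Here $D_\lambda=0.7\lambda-\log(0.7+0.3e^\lambda)$ for $\lambda\le\Lambda\approx1.69$, and $r^*\approx0.57$. The optimal leading constant is about $3.52$ for $r>r^*$, $3.34$ for $r=1/4$, and $2.95$ for fixed $\delta>0$.

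If instead $\eps>\Lambda$, and still $L_0\asymp L_1$, then $T_i^*=L_i/\KL(\nu_i,\nu_{1-i})+O(1)$ uniformly in $\delta$. This is shown at the end of Appendix~\ref{app:guard}.

\section{Discussion and Future Work}

We determined the sample complexity of $(\eps,\delta)$-DP sequential tests up to an additive constant under Assumption~\ref{ass}, and up to a universal, asymptotically sharp factor in general. Only the multiplicative result covers the boundary $\eps=\Lambda$, very unbalanced errors and distributions with singular parts. The same is true of infinite sample spaces with $\eps<\Lambda$ when $\delta$ exceeds every power of $\alpha$. We have not optimized the constants, and we make no claim about performance at moderate error levels. Identifying the constant term and treating composite hypotheses are natural next steps.

\appendix

\section{A Primer on Clipped Likelihood Ratios}\label{app:primer}

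\textbf{Conventions.} In arguments under Assumption~\ref{ass}, the positive constants $c,C$ depend only on $(\nu_0,\nu_1,\eps,\Gamma)$, and $L$ is large enough in terms of these. In Appendices~\ref{app:inter} and~\ref{app:mult} the constants are universal. They may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
The quantity $\bE_Pe^f$ is continuous in $u$, at most $1$ at $u=0$, and at least $1$ at $u=\lambda$. So a suitable $u$ exists.

(i) By construction, $f=u$ on the set where the density of $Q$ exceeds that of $M$, and $f=u-\lambda$ on the set where it is smaller. Hence $\bE_Qf=\lambda\rho_\lambda+\bE_Mf=\lambda\rho_\lambda+\KL(M,P)$. For any $M'$, the Donsker--Varadhan inequality gives
\[
\bE_Qf\le\lambda\TV(Q,M')+\bE_{M'}f\le\lambda\TV(Q,M')+\KL(M',P).
\]
Thus $M$ is a minimizer. The minimum is positive because $Q\ne P$, and at most $\lambda$ because $f\le\lambda$.

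(ii) We have $x^2\le(2+x_+)(x-1+e^{-x})$ for all real $x$. For $x\le0$ this follows from Taylor's formula. For $x\ge0$ the difference is $x-2+(2+x)e^{-x}$, which vanishes at $0$ and is nondecreasing. Put $x=f$ and integrate against $M$, using $\bE_Me^{-f}=1$. This gives the first bound. The second follows from $\bE_Qf^2\le\bE_Mf^2+\lambda^2\rho_\lambda$.

(iii) As a minimum of affine functions, $D_\lambda$ is concave, and $\rho_\lambda$ is a supergradient. The minimizer $M$ is unique, by strict convexity of $\KL(\cdot,P)$. If $\lambda_n\to\lambda$, then along any subsequence on which the levels $u_n$ converge, the clipped functions converge uniformly to an admissible $f$ for $\lambda$. Hence $\rho_\lambda$ is continuous, and it is the derivative.
\end{proof}

\begin{lemma}\label{lem:facts}
Under Assumption~\ref{ass}, the infimum in \eqref{eq:N} is attained. For any minimizer $\lambda$, with $J=N\rho_\lambda$:

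(i) $\lambda\le C$, $cL\le N\le CL$ and $\bE_Pf\le-c$.

(ii) $J\le K$ and $(\lambda-\eps)J=(\lambda-\eps)K$.

(iii) In case (b), $\rho_\lambda\ge c$. In case (a), $\rho_\lambda\ge c$ or $\lambda-\eps\ge c$.
\end{lemma}

\begin{proof}
Taking $M=Q(\,\cdot\mid dQ/dP\le A)$ with $A$ large in the definition of $D_\lambda$ shows that $D_\lambda=o(\lambda)$. So a minimizer exists.

(i) Clearly $N\le L/D_\eps$. In case (a), $D_\lambda=\KL(Q,P)$ for $\lambda\ge\Lambda$, so $\lambda\le\Lambda<\infty$. In case (b), $K\ge cL$, so $c(\lambda-\eps)L\le ND_\lambda\le LD_\lambda/D_\eps$, which bounds $\lambda$. Then $N\ge L/\lambda\ge cL$. Next, $D_\eps\le\bE_Qf\le A\,\bE_P|f|+\lambda Q(dQ/dP>A)$, and a large constant $A$ gives $\bE_P|f|\ge c$. Therefore $-\bE_Pf=\bE_P[e^f-1-f]\ge c\,\bE_Pf^2\ge c$.

(ii) If $\delta=0$, then $\lambda=\eps$ and there is nothing to prove. Otherwise $\lambda$ maximizes $ND_{\lambda'}-(\lambda'-\eps)K$ over $\lambda'\ge\eps$, with maximum $L$. The claims are the first-order conditions.

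(iii) For $\lambda<\Lambda$ we have $M\neq Q$, so $\rho_\lambda>0$. In case (b), either $\lambda=\eps$ or $\rho_\lambda=K/N\ge c$. In case (a), the continuous function $\rho_\lambda$ is bounded away from zero on $[\eps,(\eps+\Lambda)/2]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
We apply Theorem~\ref{thm:main}(i). By \eqref{eq:N}, $N=L\Psi(\eps K/L)$, and $\eps K=rL+O(1)$ when $\delta=\alpha^r$. Since $D_\lambda\le D_\eps+(\lambda-\eps)\rho_\eps$, the point $\lambda=\eps$ is a minimizer whenever $\eps K/L\ge r^*$. This gives (i).

For $0<r<r^*$, the ratio defining $\Psi(r)$ has negative derivative at $\lambda=\eps$, so $\Psi(r)<1/D_\eps$. The concave function $\Psi$ is Lipschitz near $r$, so $N=\Psi(r)L+O(1)$. Since $N\ge L/D_\lambda$, the minimizer stays away from $\eps$, and $\log\omega=O(1)$. This gives (ii).

For (iii), $D_\lambda\le\KL(Q,P)$ and the choice $\lambda=\Lambda$ show that $N=L/\KL(Q,P)+O(1)$. As $D_\eps<\KL(Q,P)$, again $\log\omega=O(1)$.
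\end{proof}

\section{Privacy of \soft: Proof of Theorem~\ref{thm:mech}}\label{app:mech}

Truncation only reduces the tails of $|Z|$. Hence $\bE Z^2\le\min(2/\eps^2,K^2)$, and $\Pr[Z\le z]\le e^{\eps z}\mathbf 1\{z\ge-K\}$ for $z\le0$. It follows that
\begin{equation}\label{eq:tail}
\Pr[Z\le z]\le e^{\lambda z+(\lambda-\eps)_+K}\qquad\text{for all }z\in\mathbb R,\ \lambda>0 .
\end{equation}
For $\delta>0$, direct integration gives $\Pr[Z>K-1]=(e^\eps-1)/(2(e^{\eps K}-1))=\delta$.

\textbf{Step 1: Matching the two executions.} Let $x,x'$ be neighbors, with a step of size $v$ at index $n$. Put $W_t=e^{\eps U_t}$ and $a=\sum_{s\in I,\,s<n}w_se^{\eps R_s(x)}$. Define an increasing bijection of $(0,\infty)$ by
\[
\Phi(y)=y\quad(y\le a),\qquad\Phi(y)=a+e^{\eps v}(y-a)\quad(y>a).
\]
Then $W_t(x')=\Phi(W_t(x))$ for all $t\in I$. Define $z'=z'(z)$ by $e^{\eps(h+z')}=\Phi(e^{\eps(h+z)})$. The output on $x$ with noise $z$ equals the output on $x'$ with noise $z'$.

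\textbf{Step 2: Comparing densities.} Let $y=e^{\eps(h+z)}$ and $s=z'-z$. If $y<a$, then $s=0$ and $dz'/dz=1$. If $y>a$, then $\Phi(y)/y$ lies between $1$ and $e^{\eps v}$, so $s$ lies between $0$ and $v$, and
\[
\frac{dz'}{dz}=\frac{y\Phi'(y)}{\Phi(y)}=e^{\eps(v-s)}.
\]
Let $p$ be the density of $Z$. In both cases, whenever $z,z'\in[-K,K]$,
\[
p(z')\frac{dz'}{dz}\ge p(z)e^{-\eps|s|-\eps|v-s|}=p(z)e^{-\eps|v|}\ge e^{-\eps}p(z).
\]
The point $z'$ can leave $[-K,K]$ only if $z$ is within distance $1$ of the endpoint that has the sign of $v$. This has probability $\delta$. Integrating over the remaining $z$ that give an output in a set $E$ proves (i).

\textbf{Step 3: The halting probability.} Let $U$ be the last value of $U_t$ and $w=\sum_tw_t$. Then $e^{\lambda U}\le w^{\lambda/\eps-1}\sum_tw_te^{S_t}$. This is Jensen's inequality if $\lambda\ge\eps$, and it is immediate if $|I|=1$. So $\bE_Pe^{\lambda U}\le w^{\lambda/\eps}$. The mechanism halts exactly when $Z\le U-h$, and \eqref{eq:tail} gives (ii). \qed

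\section{Analysis of Guarded \ssprt: Proof of Theorem~\ref{thm:guard}}\label{app:guard}

By Lemma~\ref{lem:facts}, the increments of $S_t$ are bounded by $C$, and $\lambda h=ND+O(\log L)$. Also $D\ge D_\eps$ and $\sum_tw_t\le C\sqrt L$. Let $F^i(x)=\sum_tp_t^i(x)$.

\textbf{Step 1: One side is almost inactive.} On every stream, the two guards add up to at least $\ell\,\TV(\nu_0,\nu_1)\ge cL$. Each has sensitivity at most $1$. So for any neighbors $x,x'$ there is a side $j$ whose guard is at least $cL$ on both. On that side, $R_t\le h+CL^{2/3}-G$ for all $t$, hence $U_t\le h-cL$. By \eqref{eq:tail}, applied with $\eps$ in place of $\lambda$,
\[
F^j(x),\,F^j(x')\le\zeta:=e^{-cL}.
\]
In particular $(1-\eta)(F^0+F^1)\le(1-\eta)(1+\zeta)\le1$, so a round is well defined.

\textbf{Step 2: Privacy.} The $R_t$ are step queries. Indeed, since $\ell\le t_-$, a change at an index at most $t_-$ moves only the minimum, by at most $1$. A later change moves only the second term.

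Write $\bot$ for a round without decision. The output law of a round is the sum of three measures:
\begin{itemize}
\item $1-\eta$ times the output law of side $1-j$, including $\bot$;
\item $1-\eta$ times the output law of side $j$, restricted to halting;
\item the mass $\eta-(1-\eta)F^j\in[\eta-\zeta,\eta]$ on $\bot$.
\end{itemize}
By Theorem~\ref{thm:mech}(i), each of the first two satisfies the $(\eps,\delta/2)$ inequality between $x$ and $x'$. The third changes by a factor of at most $\eta/(\eta-\zeta)\le e^\eps$. So a round is $(\eps,\delta)$-DP. The rounds use fixed disjoint blocks of data and independent randomness, so the test is $(\eps,\delta)$-DP.

\textbf{Step 3: The error of a round.} We show that $\bE_PF^i\le Ce^{-C_1}e^{-L}$, with $C$ independent of $C_1$. Halving $\delta$ replaces $K$ by some $K'\le K+(\log2)/\eps$.

If $\lambda-\eps\le L^{-1/2}$, then $(\sum_tw_t)^{\lambda/\eps}\le C\sqrt L\le C/\omega$. The claim follows from Theorem~\ref{thm:mech}(ii) and \eqref{eq:b}.

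Otherwise let $\gamma=\eps/\lambda$. We use the tail bound
\begin{equation}\label{eq:kesten}
\bP_P\Big(\sum_{t\ge1}e^{\gamma S_t}\ge e^{\gamma y}\Big)\le Ce^{-y}\qquad(y\in\mathbb R).
\end{equation}
Bounds of this type are classical \citep{goldie91}. We include a proof because we need uniformity in $\lambda$. By Ville's inequality, $\bP_P(\sup_tS_t\ge y)\le e^{-y}$. For $k\ge1$, let $O_k$ count the times $t$ with $S_t\in[y-k,y-k+1)$. The Markov property at the first such time, the drift bound $\bE_Pf\le-c$ and Hoeffding's inequality give
\[
\bP_P(O_k>v)\le e^{k-y}\sum_{n\ge\lfloor v\rfloor}\bP_P(S_n>-1)\le Ce^{k-y-cv}\qquad(v>0).
\]
If the event in \eqref{eq:kesten} occurs and $\sup_tS_t<y$, then $\sum_kO_ke^{-\gamma(k-1)}\ge1$. Hence $O_k>ce^{\gamma k/2}$ for some $k$. Summing over $k$ proves \eqref{eq:kesten}.

Since $w_t\le1$ and $R_t\le S_t/\lambda$, halting implies the event in \eqref{eq:kesten} with $y=\lambda(h+Z)$. The density of $Z$ is at most $Ce^{\eps z}$. Thus
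\begin{equation}\label{eq:err}
\bE_PF^i\le Ce^{-\lambda h}\,\bE e^{-\lambda Z}\le Ce^{-\lambda h}\,\frac{e^{(\lambda-\eps)K'}}{\lambda-\eps}.
\end{equation}
As $\lambda-\eps\ge\omega/2$, the claim follows. We fix $C_1$ so that $\bE_PF^i\le e^{-L}/2$.

\textbf{Step 4: The length of a round.} Work under $Q$, and let
\[
\sigma=\inf\Big\{t\ge t_-:\ S_t-\frac{\lambda|t-N|}{\eps\sqrt L}\ge\lambda(h+Z)\Big\}.
\]
Let $v\ge1$ and let $c'$ be a small constant. Suppose that $|Z|\le c'v\sqrt L$, and that $|S_t-tD|\le c'v\sqrt L$ for all $t\le N+v\sqrt L$. Then the condition defining $\sigma$ fails for $t\le N-v\sqrt L$ and holds at $t=\lfloor N+v\sqrt L\rfloor$. Hoeffding's maximal inequality therefore gives
\[
\bP_Q\big(|\sigma-N|>v\sqrt L\big)\le Ce^{-cv}.
\]
So $\bE_Q|\sigma-N|\le C\sqrt L$, and $t_-<\sigma<t_+$ except with probability $O(L^{-2})$.

If $\sigma>t_-$, the condition fails at $\sigma-1$, so $S_\sigma\le\lambda(h+|Z|)+C+C|\sigma-N|/\sqrt L$. If $\sigma=t_-$, then $S_\sigma\le CL$. Wald's identity gives $D\,\bE_Q\sigma=\bE_QS_\sigma\le b+C$.

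By Hoeffding's inequality, the minimum in $R_t$ equals $S_{t_-}/\lambda$ except with probability $Ce^{-cL^{1/3}}$. When it does and $\sigma\le t_+$, side $i$ halts by time $\sigma$, because $U_t\ge R_t+\eps^{-1}\log w_t$. Hence
\[
\bE_QF^i\ge1-CL^{-2},\qquad\sum_tt\,\bE_Qp_t^i\le N_i^\sharp+C .
\]
So a round decides $i$ with probability at least $1-C/L$. It never lasts more than $CL$ steps, so its expected length is at most $N_i^\sharp+C$.

\textbf{Step 5: Combining the rounds.} The rounds are i.i.d., and under either hypothesis each ends the test with probability at least $1-C/L\ge1/2$. Therefore $\bP_P(\hat d=i)\le e^{-L}$ and $\bE_Q\tau\le(N_i^\sharp+C)/(1-C/L)\le N_i^\sharp+C$. \qed

\medskip
\textbf{The case $\eps>\Lambda$.} Run the same test with $\lambda=\Lambda$, $f=\log(dQ/dP)$, $D=\KL(Q,P)$, $b=L$ and $N=L/D$. Only Step 3 changes. There the first inequality of \eqref{eq:err} suffices, since $\bE e^{-\lambda Z}\le C$ for $\lambda<\eps$. This gives $T_i^*\le L/D+C$. Conversely, Wald's identity and data processing give $D\,\bE_Q\tau\ge(1-e^{-L_{1-i}})L-\log2\ge L-C$ for every correct test.

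\section{Analysis of Interleaved \ssprt: Proof of Theorem~\ref{thm:inter}}\label{app:inter}

On each side let $\kappa=\min(K,L/\eps)$, so that $\kappa\ge m$ and $\eps\kappa\ge m$. Considering $\lambda\le\eps$ and $\lambda>\eps$ separately shows that $B=B(\lambda)$ satisfies $B\ge\max(L,\lambda,\lambda\kappa)$. Since $L>1$, it follows that
\begin{equation}\label{eq:scale}
2+\lambda\le3B,\qquad\lambda^2\bE Z^2\le2B^2,\qquad\max(1,\lambda,\lambda/\eps)\le B/m .
\end{equation}
Choose $\lambda$ with $\bar N:=B/D\le(1+(1+m)^{-1/2})N$, where $D=D_\lambda$. As $D\le\lambda$, we have $\bar N\ge\max(1,m)$. Let $m_0$ be a large universal constant. If $m\ge m_0$, then $L\ge\eps$, and by \eqref{eq:N} we may take $\lambda\ge\eps$.

\textbf{Step 1: A one-sided test.} The one-sided test makes attempts $r=1,2,\dots$ on fresh data until one halts. Attempt $r$ runs \soft{} with $R_t=S_t/\lambda$, $\lambda h=B+r\log2$ and weights summing to $1$. By Theorem~\ref{thm:mech}(ii), under $P$ some attempt halts with probability at most $\sum_r2^{-r}e^{-L}=e^{-L}$.

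By default, attempt $r$ uses the single time $n_r=\lceil14r\bar N\rceil$. Under $Q$, the variable $S_{n_r}-\lambda Z$ has mean at least $14rB$. By Lemma~\ref{lem:clip} and \eqref{eq:scale}, its variance is at most $47rB^2$. Since $\lambda h\le2rB$, Chebyshev's inequality bounds the failure probability by $47/144<1/2$. So the default attempts, started from $r=1$ or from $r=2$, use at most $C\bar N$ observations in expectation.

\textbf{Step 2: A sharper first attempt.} If $m\ge m_0$, the first attempt instead uses all times up to $n=\lceil3\bar N\rceil$, with weights $1/n$. Let $g=\lceil n/\sqrt m\rceil$ and $\Xi=\max_{t\le n}|S_t-tD|$. Keeping only the last $g$ terms in $U_t$ gives
\[
\lambda U_t\ge(t-g)D-\Xi-\frac{\lambda}{2\eps}\log m\qquad(g\le t\le n).
\]
Put $Y=(\Xi+\lambda|Z|)/B$. By \eqref{eq:scale}, the attempt halts by time $(1+C/\sqrt m+Y)\bar N$ whenever this number is at most $n$. Doob's inequality, Lemma~\ref{lem:clip} and \eqref{eq:scale} give $\bE_QY^2\le C/m$. So the expected length of the attempt is at most $(1+C/\sqrt m)\bar N$, and it fails with probability at most $\bP_Q(Y>1)\le C/m$.

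For every $m$, the number $\tau_i$ of observations used by the one-sided test therefore satisfies $\bE_Q\tau_i\le(1+C/\sqrt{1+m})\bar N$.

\textbf{Step 3: Sharing the stream.} The full test decides $i$ as soon as the one-sided test of side $i$ halts. It is correct by Step 1. If $m<m_0$, it gives observations to the two sides alternately. Then $\tau\le2\tau_i$, which suffices.

If $m\ge m_0$, it first runs a pilot with the parameters of the side $j$ that has the smaller $\bar N$. The pilot reads $\lceil8\log m\rceil$ blocks of length $l=\lceil60\bar N/m\rceil$. A block votes for $j$ if $S_l-\lambda Z\ge lD/2$, with fresh noise, and otherwise for $1-j$. Each vote is an instance of \soft{} with a single time.

By \eqref{eq:scale}, $lD\ge60\max(1,\lambda,\lambda/\eps)$. Under $\nu_j$, Chebyshev's inequality bounds the probability of a wrong vote by $4(3/60+2/3600)<1/4$. Under $\nu_{1-j}$ this probability is at most
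\[
\bP(S_l\ge lD/4)+\Pr[-\lambda Z\ge lD/4]\le2e^{-15}.
\]
By Hoeffding's inequality, the majority vote is wrong or tied with probability at most $1/m$.

Let $k=\lceil\sqrt m\rceil$. After the pilot, every $k$-th observation goes to the side that lost the vote, and all others go to the winner. The law of $\tau_i$ does not depend on the vote. Hence
\[
\bE_{\nu_i}\tau\le\frac{C\log m}m\min(\bar N_0,\bar N_1)+\Big(\frac k{k-1}+\frac km\Big)\bE_{\nu_i}\tau_i\le\Big(1+\frac C{\sqrt m}\Big)N_i .
\]

\textbf{Step 4: Privacy.} A changed observation either belongs to one pilot block or, given the votes, is assigned to one attempt. Condition on the noise of all other blocks and attempts. The output of the test is then the same function, on both streams, of the output of that single instance of \soft{}. Theorem~\ref{thm:mech}(i) applies. \qed

\section{Lower Bounds: Proof of Theorem~\ref{thm:main}}\label{app:lower}

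The upper bounds are Theorems~\ref{thm:guard} and~\ref{thm:inter}. For the lower bounds, fix a side $i$ and a correct private test with $\bE_Q\tau<\infty$.

\subsection{The Additive Bound}

Let $\lambda,\omega,b$ be as in \eqref{eq:b}, and write $D=D_\lambda$, $\rho=\rho_\lambda$ and $J=N\rho$. For integers $y\ge0$ let $I_y=(b-\lambda(y+1),\,b-\lambda y]$. Steps 1 to 3 show that there is $c_0>0$ such that every correct private test satisfies
\begin{equation}\label{eq:slab}
\bP_Q(\hat d=i,\ S_\tau\in I_y)\le Ce^{-cy}\qquad(0\le y\le c_0L).
\end{equation}

\textbf{Step 1: A hidden binomial variable.} We write $\rho=\rho'+\rho''$ and decompose
\begin{align*}
Q&=\mu_\circ+(a+\rho')\mu_++a\mu_-+\rho''\mu_+^*,\\
M&=\mu_\circ+a\mu_++(a+\rho')\mu_-+\rho''\mu_-^*.
\end{align*}
Here $a\ge c$, the measure $\mu_\circ$ is nonnegative, and the others are probability measures. Moreover $f=u$ almost surely under $\mu_+$ and $\mu_+^*$, and $f=u-\lambda$ under $\mu_-$ and $\mu_-^*$.

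In case (a), take $\rho''=0$ and $\mu_\pm=(Q-M)_\pm/\rho$. Let $a$ be the smallest positive point mass of $P$ or $Q$.

In case (b), take $\rho'=\rho''=\rho/2\ge c$. Choose a constant $A$ such that $Q(dQ/dP>A)$ and $P(dQ/dP<1/A)$ are at most $\rho/2$. Let $\mu_+$ be the normalized restriction of $(Q-M)_+$ to $\{dQ/dP\le A\}$. Let $\mu_-$ be the normalized restriction of $(Q-M)_-$ to $\{dQ/dP\ge1/A\}$. We have $M\ge P$ where $Q>M$, and $M\le P$ where $Q<M$. So both restrictions have mass at least $\rho/2$ and are at most $A(Q\wedge M)$. Put $a=\rho/(2A)$ and $\rho''\mu_\pm^*=(Q-M)_\pm-\rho'\mu_\pm$.

In both cases $\mu_+$ and $\mu_-$ are mutually singular and $a\mu_\pm\le Q\wedge M$. So $\mu_\circ=Q\wedge M-a\mu_+-a\mu_-$ is nonnegative, as required.

Generate each observation together with a label $\circ$, $+$, $-$ or $*$ that indicates its component. Among the first $t$ observations, let $H$ count the labels $\pm$, let $k$ count the labels $+$, and let $n^*$ count the labels $*$. Let $g$ record the positions of $\circ$ and of $*$, and the values at the positions $\circ$. Then $g$ has the same law under $Q$ and $M$. Given $g$, the count $k$ is $\Bin(H,q)$ under $Q$ and $\Bin(H,1-q)$ under $M$, where
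\[
q=\frac{a+\rho'}{2a+\rho'}\in[1/2,1-a].
\]
Under each law, the \emph{state} $(t,g,k)$ determines $S_t$. Under $Q$, the process $V_t=k+n^*-(1-q)H$ is a random walk with bounded increments and drift $\rho$.

Let $\pi^Q(t,g,k)$ and $\pi^M(t,g,k)$ be the probabilities of $\{\tau=t,\hat d=i\}$ given the state. Take a $Q$-sample in state $(t,g,k)$ and an integer $j$ with $n^*\le j\le n^*+k$. Redraw the entries labeled $*$ from $\mu_-^*$, and redraw $j-n^*$ uniformly chosen entries labeled $+$ from $\mu_-$. The result is distributed as an $M$-sample in state $(t,g,k+n^*-j)$, and its value of $S_t$ is lower by exactly $\lambda j$. By \eqref{eq:group},
\begin{equation}\label{eq:move}
\pi^M(t,g,k+n^*-j)\ge e^{-\eps j}\big(\pi^Q(t,g,k)+\bar\delta\big)-\bar\delta .
\end{equation}

\textbf{Step 2: Visits to $I_y$ are regular.} We choose a small constant $\theta\in(0,1)$ in Step 3, then a large constant $y_0\ge1/\theta$, and then a small $c_0$. Until $\theta$ is chosen, $c$ and $C$ do not depend on these three. It suffices to prove \eqref{eq:slab} for $y\ge y_0$. Put $\Delta=\sqrt{\theta yL}$. Then
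\[
\sqrt L\le\Delta\le\sqrt{c_0}\,L,\qquad y\le\sqrt{c_0/\theta}\,\Delta .
\]
Call a state under $Q$ \emph{regular} if
\[
S_t\in I_y,\qquad|V_t-J|\le\Delta,\qquad aN\le H\le2N,\qquad n^*\le2J/3 .
\]

Let $c'=1/(1+2/D_\eps)$. By Hoeffding's inequality and its maximal form, the following holds except with probability $Ce^{-c\theta y}$. The walks $S_t$, $V_t$, $H$ and $n^*$ stay within $c'\Delta$ of their means for all $t\le2N$, and $S_t>b$ for all $t>2N$. On this event, a visit to $I_y$ at time $t$ implies
\[
|t-N|D\le c'\Delta+\lambda(y+1)+O(\log L)\le2c'\Delta .
\]
Hence $|V_t-J|\le c'\Delta+|t-N|\le\Delta$. The bounds on $H$ and $n^*$ follow as well when $c_0$ is small. Indeed, $H$ has drift at least $2a$. In case (a) we have $n^*=0$, and in case (b) the drift of $n^*$ is $\rho/2$ and $J\ge cL$. So, except with probability $Ce^{-c\theta y}$, every visit to $I_y$ is regular.

\textbf{Step 3: Stopping in regular states causes errors.} Call a regular state \emph{active} if $\pi^Q(t,g,k)\ge e^{-\theta y}$. Let $j_1=\lfloor(J-2\theta y/\eps)_+\rfloor$, and let $\mathcal J$ be the set of nonnegative integers in $[j_1-1/\omega,\,j_1]$. Recall that $1/\omega\le\sqrt L$. We record four facts about an active state and $j\in\mathcal J$.

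\emph{First, $|\mathcal J|\ge c/\omega$.} We use Lemma~\ref{lem:facts}(iii). If $\rho\ge c$, then $j_1\ge cL\ge1/\omega$. If $\lambda-\eps\ge c$, then $1/\omega\le C$, and $\mathcal J$ is nonempty.

\emph{Second, $(\lambda-\eps)j\ge(\lambda-\eps)K-C\theta y$.} This follows from Lemma~\ref{lem:facts}(ii), because $0\le J-j\le2\theta y/\eps+1+1/\omega$, $\lambda-\eps\le\omega$ and $\theta y\ge1$.

\emph{Third, $n^*\le j\le n^*+k$, and the count $k_j=k+n^*-j$ satisfies}
\[
\Bin(H,1-q)\{k_j\}\ge ce^{-C\theta y}\,\Bin(H,q)\{k\}.
\]
Indeed, $n^*=0$ in case (a), and $j\ge2J/3$ in case (b). Also $|k_j-(1-q)H|=|V_t-j|\le C\Delta$, so $k_j\ge0$ when $c_0$ is small. Now apply the standard bounds
\[
\Bin(H,1-q)\{k_j\}\ge\frac1{\sqrt{2H}}\exp\Big(-\frac{(k_j-(1-q)H)^2}{Hq(1-q)}\Big),\qquad\Bin(H,q)\{k\}\le\frac C{\sqrt H}.
\]

\emph{Fourth, $\pi^M(t,g,k_j)\ge\frac12e^{-\eps j}\pi^Q(t,g,k)$.} If $j=0$ or $\delta=0$, this is immediate from \eqref{eq:move}. Otherwise $j\le K-2\theta y/\eps$. Then $\bar\delta\le Ce^{-\eps K}\le Ce^{-\eps j-2\theta y}\le\frac12e^{-\eps j-\theta y}$ for $y\ge y_0$, and \eqref{eq:move} applies again.

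Since $dP/dM=e^{-f}$, we have $\bP_P(\tau=t,\hat d=i)=\bE_M[e^{-S_t}\pi^M]$. For each $(t,g)$, at most one $k$ gives an active state, because consecutive values of $k$ change $S_t$ by $\lambda$. For that $k$, keep only the distinct counts $k_j$, $j\in\mathcal J$, in the expectation. At $k_j$ we have $S_t\le b-\lambda y-\lambda j$. The four facts give
\begin{align*}
\bP_P(\tau=t,\hat d=i)&\ge\frac c\omega\,e^{-b+\lambda y+(\lambda-\eps)K-C\theta y}\;\bP_Q(\tau=t,\ \hat d=i,\ \text{active state at }t)\\
&=c\,e^{-L+\lambda y-C\theta y}\;\bP_Q(\tau=t,\ \hat d=i,\ \text{active state at }t).
\end{align*}
Choose $\theta$ so that $C\theta\le\eps/2$, and sum over $t$. By correctness, the $Q$-probability of deciding $i$ in an active state is at most $Ce^{-\eps y/2}$.

The $Q$-probability of deciding $i$ in a regular state that is not active is at most
\[
e^{-\theta y}\sum_t\bP_Q(S_t\in I_y)\le e^{-\theta y}\sum_{n\ge0}\bP_Q(S_n<\lambda)\le Ce^{-\theta y},
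\]
by the Markov property at the first visit and Hoeffding's inequality. Together with Step 2, this proves \eqref{eq:slab}.

\textbf{Step 4: From the tail bound to the expectation.} Let $c_2=\min(\eps c_0,1)/4$ and $t_*=\lfloor(b-c_2L)/D\rfloor$. Delay the test by setting $\tau'=\max(\tau,t_*)$. This is post-processing, so \eqref{eq:slab} holds for $(\tau',\hat d)$.

Let $\mathcal E$ be the event that $\hat d=i$, that $S_{t_*}\le b-c_2L/2$, and that $S_t\ge b-2c_2L$ for all $t\ge t_*$. Hoeffding's inequality and $L_{1-i}\ge L/\Gamma$ give $\bP_Q(\mathcal E^c)\le Ce^{-cL}$. On $\mathcal E$, either $S_{\tau'}>b$, or $S_{\tau'}\in I_y$ for some $y\le c_0L$. Also $\bE_Q[(b-\inf_tS_t)^2]\le CL^2$. So \eqref{eq:slab} and the Cauchy--Schwarz inequality give
\[
\bE_Q(b-S_{\tau'})_+\le\sum_{y\ge0}C(y+1)e^{-cy}+CLe^{-cL}\le C .
\]
By Wald's identity, $D\,\bE_Q\tau'=\bE_QS_{\tau'}\ge b-C$.

Finally, on $\mathcal E\cap\{\tau<t_*\}$ we have $S_{\tau'}\in[b-2c_2L,\,b-c_2L/2]$. So \eqref{eq:slab} gives $\bP_Q(\tau<t_*)\le Ce^{-cL}$. Hence
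\[
\bE_Q\tau\ge\bE_Q\tau'-t_*\bP_Q(\tau<t_*)\ge N_i^\sharp-C,
\]
which proves part (i). \qed

\subsection{The Universal Multiplicative Bound}\label{app:mult}

For an integer $t$, let $\varphi(x)=\Pr[\tau\le t,\ \hat d=i\mid x_1,\dots,x_t]$. Given $\lambda$, couple $X\sim Q^{\otimes t}$ and $X'\sim M^{\otimes t}$ maximally in each coordinate, independently across coordinates. Their Hamming distance $H$ is $\Bin(t,\rho_\lambda)$. Let $S'=\sum_{s\le t}f(X_s')$. Correctness gives
\begin{equation}\label{eq:com}
e^{-L}\ge\bE_P\varphi=\bE\big[e^{-S'}\varphi(X')\big].
\end{equation}
As before, $\kappa=\min(K,L/\eps)$.

\textbf{Step 1: A constant factor for all parameters.} Put $\kappa_+=\max(1,\kappa)$ and $\lambda=L/\kappa_+\le L$. Either $\lambda\le\eps$ or $\lambda=L/K$, so $B(\lambda)\le2L$ and $N\le2L/D_\lambda$. Let $t=\lceil8\bE_Q\tau\rceil\le9\bE_Q\tau$. Markov's inequality and correctness give $\bE\varphi(X)\ge5/8$.

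Let $a=1/40$, and suppose that $tD_\lambda\le a^4L$. Then $\bE H\le a^4\kappa_+$, so $H\le a\kappa_+$ except with probability at most $a$. In that event $H\le a\kappa$, since $H$ is an integer. Pinsker's inequality gives
\[
\bE(S')_-\le\bE(e^{-S'}-1)_+=\TV(M^{\otimes t},P^{\otimes t})\le a^2\sqrt L .
\]
Since $\bE S'\le a^4L$, we get $\bE(S')_+\le2a^2L$. So $S'\le aL$ except with probability at most $2a$.

When $H\le a\kappa$, convexity gives $\bar\delta(e^{\eps H}-1)\le a/2$. Then \eqref{eq:group} gives $\varphi(X')\ge e^{-aL}(\varphi(X)-a/2)_+$. By \eqref{eq:com},
\[
e^{-L}\ge e^{-2aL}\Big(\frac58-3a-\frac a2\Big)>\frac12e^{-L/20}.
\]
This contradicts $L\ge\log4$. Hence $tD_\lambda>a^4L$, and $\bE_Q\tau\ge a^4N/18$. This proves the bound whenever $m$ is below a universal constant. From now on $m$ is large, so \eqref{eq:N} holds.

\textbf{Step 2: Choosing the intermediate distribution.} Let $\xi\in[m^{-1/2},1]$ and $t=\lfloor(1-\xi)N\rfloor$. For $\lambda\ge\eps$, the inequality $ND_\lambda\le B(\lambda)$ gives
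\[
\psi(\lambda):=tD_\lambda-(1-\xi/2)(\lambda-\eps)K\le L-\xi B(\lambda)/2 .
\]
So $\psi$ attains its maximum at some $\lambda\ge\eps$, with $\lambda=\eps$ if $\delta=0$. By Lemma~\ref{lem:clip}(iii), $t\rho_\lambda\le(1-\xi/2)K$, with equality if $\lambda>\eps$. Writing $B=B(\lambda)$, we obtain
\begin{equation}\label{eq:gap}
t\big(\eps\rho_\lambda+\KL(M,P)\big)=\psi(\lambda)\le L-\xi B/2 .
\end{equation}
In particular $\mathrm{Var}\,H\le t\rho_\lambda\le\kappa$. Lemma~\ref{lem:clip}(ii) and \eqref{eq:scale} give $\mathrm{Var}\,S'\le(2+\lambda)L\le3B^2/m$.

\textbf{Step 3: Early stopping is unlikely.} Let $\mathcal E$ be the event that
\[
\varphi(X)\ge1/m,\qquad H\le t\rho_\lambda+\xi\kappa/16,\qquad S'\le t\,\KL(M,P)+\xi B/8 .
\]
By Chebyshev's inequality, the last two conditions fail with total probability at most $448/(\xi^2m)$. On $\mathcal E$ we have $H\le(1-\xi/4)K$, so
\[
\bar\delta\le e^{-\eps K}\le e^{-\eps H-\sqrt m/4}\le\frac{e^{-\eps H}}{2m}.
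\]
Then \eqref{eq:group} gives $\varphi(X')\ge e^{-\eps H}/(2m)$. Also $\eps H+S'\le L-\xi B/4$ on $\mathcal E$, by \eqref{eq:gap} and $\eps\kappa\le B$. So \eqref{eq:com} yields $\Pr[\mathcal E]\le2me^{-\xi B/4}\le2me^{-\sqrt m/4}\le1/m$. It follows that $\bE\varphi(X)\le450/(\xi^2m)$. Adding the probability of the wrong decision,
\[
\bP_Q\big(\tau\le(1-\xi)N\big)\le e^{-m}+\frac{450}{\xi^2m}.
\]

\textbf{Step 4: Integrating.} We conclude that
\[
\frac{\bE_Q\tau}N\ge\int_{m^{-1/2}}^1\bP_Q\big(\tau>(1-\xi)N\big)\,d\xi\ge1-\frac C{\sqrt m},
\]
which proves part (ii). \qed

\end{document}
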